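\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gain}{V_{\pi_s}-V_{\pi_b}}

\title{Improving Policies via Audited Search\\ in Cooperative Partially Observable Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo search can greatly strengthen a team's agreed-upon policy, but sampling noise can also make that policy worse. For SPARTA search with $N$ rollouts per step, $K$ actions, game length $T$ and return range $\Delta$, Lerer, Hu, Foerster and Brown bounded the expected loss by $2T\Delta K/\sqrt N$. In this paper we propose \emph{audited search}, in which the team carries one number from turn to turn and uses it to decide whether to accept the action found by search. With the same rollout budget, the same assumptions and the same guarantee on how much of the available improvement is collected, the expected loss is at most $\Delta e^{-TK^2/4}/\sqrt N$. The error term thus decays exponentially in the game length instead of growing linearly. This holds for any number of agents and needs no communication. We also determine the best possible error exponent of one-ply rollout search and show that audited search attains it. It is exactly $T$ times the best exponent of rules that treat each turn separately, such as deviation thresholds and validation tests.
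\end{abstract}

\section{Introduction}

A team that already has a good plan takes a risk whenever one of its members improvises. Search with sampled rollouts is a case in point. It finds real mistakes in the team's \emph{blueprint} policy, and it also finds apparent mistakes that are only noise. In a long game with a strong blueprint, the second kind can outweigh the first.

\citet{lerer} introduced SPARTA, a family of search procedures for cooperative partially observable games, and quantified this risk. Their main theorem says that the search policy $\pi_s$ and the blueprint $\pi_b$ satisfy
\begin{equation}\label{eq:old}
\gain\ \ge\ -2T\Delta KN^{-1/2}.
\end{equation}
On its own, \eqref{eq:old} could be improved by never searching. However, its proof also shows that search makes progress. Let $G\ge 0$ be the expected sum, over the turns of the game, of the advantage of the best action over the blueprint action. Comparing with the best action in that proof gives
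\begin{equation}\label{eq:old2}
\gain\ \ge\ G-2T\Delta KN^{-1/2}.
\end{equation}
A meaningful improvement of \eqref{eq:old} has to preserve \eqref{eq:old2}.

In this paper we give such an improvement. Our procedure, \emph{audited search}, uses at most $N$ rollouts per step and satisfies
\begin{equation}\label{eq:new}
\gain\ \ge\ \max\Big\{-\Delta\,e^{-TK^2/4}N^{-1/2},\ \ G-2T\Delta KN^{-1/2}\Big\}.
\end{equation}
Part of the budget is used to propose an action. The rest is used to place fictitious bets that the proposal beats the blueprint. The resulting wealth is carried through the game and sets the probability of deviating, so that gains on earlier turns pay for risks on later ones. When a different agent takes over the search, the wealth is replaced by a publicly computable average, at no cost in the bound.

We also prove that this is essentially the end of the line for one-ply rollout search. Suppose a rule must come within a fixed amount $\rho\Delta$ of $G$. Then the smallest possible worst-case loss is $\Delta e^{-(1+o(1))NT\,I(\rho/T)}$ as $N\to\infty$, where $I(x)\approx x^2/2$ is a Bernoulli relative entropy, and audited search attains it. For rules that treat each turn separately it is $\Delta e^{-(1+o(1))N\,I(\rho/T)}$. Among those rules, which include SPARTA, the linear dependence on $T$ in \eqref{eq:old} cannot be removed. A change of algorithm is therefore necessary.

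\section{Related Work}

Policy improvement by Monte Carlo rollouts goes back to \citet{tesauro}, and \citet{lerer} is the closest work to ours. Later systems replace exact beliefs by learned ones \citep{hu}, or replace tabular search by fine-tuning followed by a thresholded validation test \citep{fickinger}. Improvement with no error term is known when action values are exact \citep{tian,danihelka,sokota}. In particular, the mirror descent search of \citet{sokota} lets all agents search without public beliefs, which our method does not do. Its guarantee needs a fully mixed blueprint and a sufficiently small step size, and it holds in the limit of many rollouts. For deterministic blueprints and finite budgets, Theorem~\ref{thm:opt} shows that zero error is impossible. \citet{hansson} give tight bounds for rollout with an approximate value function, and these also grow with the expected length of the episode.

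The best finite-budget refinements of \eqref{eq:old} that we know of come from applying single-decision results at every turn. Minimax bandit algorithms reduce $K$ to $O(\sqrt K)$ \citep{audibert,bubeck}, and a threshold trades harm against missed improvement \citep{tetenov}. Any combination of these treats each turn separately and is subject to the stronger of our two lower bounds.

The principle behind our method comes from online learning, where one can have almost no regret to a designated expert and small regret to the others \citep{evendar,kapralov,sani}. The closest result is that of \citet{kapralov}, who predict $T$ bounded payoffs with regret $O(\varepsilon T)$ and loss exponentially small in $\varepsilon^2T$. Used as a black box, it gives an exponent that lacks the factor $N$. We need an exponent governed by the rollout noise, although the advantages are never observed and can be much larger than that noise. We also need it for several agents who do not see each other's observations. Our bets are those used to test bounded means \citep{waudby}. Earning wealth from past discoveries is the idea of alpha-investing \citep{foster}, and the mixture $1-q+qF$ below is familiar from sparse detection \citep{xie}. Our contributions are the inequality that turns wealth into game value, the handover between agents, and the exact optimality result.

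\section{Background}

We consider a finite Dec-POMDP with any number of agents, $K=|\mathcal A|\ge2$ actions and timesteps $t=1,\dots,T$. The trajectory at time $t$ is $\tau_t$, and each agent sees its own action-observation history (AOH). The total return lies in a known interval of length $\Delta$. Except where $\Delta$ is displayed, we rescale this interval to $[0,1]$. A deterministic blueprint $\pi_b$, defined at every AOH, is common knowledge. We write $V_\pi$ for the expected total return of $\pi$.

We use the search model of \citet{lerer}, with the randomness made explicit. The search at time $t$ draws its random numbers from a shared seed $\omega_t$. The seeds are independent of each other and of the environment, and all expectations include them. Let $\cC_t$ consist of the common-knowledge history at time $t$ and the seeds $\omega_1,\dots,\omega_{t-1}$. At each time one agent $j_t$, the \emph{holder}, has the right to search, and all others follow the blueprint. The identity of the holder and whether it searches are determined by $\cC_t$. Games that end early are padded with steps without search.

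Let $\cH_t$ consist of $\cC_t$ and the holder's AOH. A holder that searches knows its exact belief, namely the law of $\tau_t$ given $\cH_t$. SPARTA has three ways to ensure this. In \emph{single-agent} search the holder never changes. In \emph{multi-agent} search every agent repeats the holder's search for each AOH that is possible given $\cC_t$, which is called \emph{range-search}. In \emph{retrospective} search the range-search may be postponed, and the holder changes only when none is outstanding. As in \citet{lerer}, the budget $N$ counts the rollouts of one search at one AOH.

Let $Q(\tau_t,a)$ be the expected total return if the holder plays $a$ at $\tau_t$ and all other current and future actions follow $\pi_b$. A \emph{rollout of $a$} draws a trajectory from the belief and simulates this continuation with fresh randomness. Its return lies in $[0,1]$ and has mean $Q_t(a)=\E[Q(\tau_t,a)\mid\cH_t]$. With $b_t$ the holder's blueprint action, we define
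\[
A_t(a)=Q_t(a)-Q_t(b_t),\qquad A_t^*=\max_a A_t(a)\ge 0,
\]
and we set $A_t\equiv0$ on steps without search. For $1\le k\le T$ let
\[
G_k=\E\big[\text{sum of the $k$ largest of }A_1^*,\dots,A_T^*\big],\qquad G=G_T,
\]
where the expectation is over play of the search policy under consideration. By Lemma~\ref{lem:pd} in the Appendix, $\gain\le G$, with equality if the holder always picks a best action. We call $G-(\gain)$ the \emph{shortfall} and $V_{\pi_b}-V_{\pi_s}$ the \emph{loss}.

Finally, $h(q)=-q\ln q-(1-q)\ln(1-q)$, with $h(1)=0$, and
\[
I(x)=\tfrac12(1+x)\ln(1+x)+\tfrac12(1-x)\ln(1-x)\ \ge\ \tfrac12x^2
\]
is the relative entropy of a coin with bias $(1+x)/2$ from a fair coin.

\section{Method}

Audited search has three parameters: an even number $M\ge2$ of audit rollouts, a stake $\varepsilon\in(0,1)$, and the number $k$ of turns on which it aims to improve the blueprint. We put
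\[
q=k/T,\qquad W_0=\exp\big(Th(q)-kMI(\varepsilon)\big).
\]
The main case is $k=T$, where $q=1$.

\subsection{Single-Agent Audited Search}

The holder starts step $t$ with wealth $W_t^-$. With a single searcher, $W_t^-=W_{t-1}$. It first uses at most $N-M$ rollouts to choose a \emph{proposal} $\hat a_t$. Any method may be used, and we say it has \emph{regret} $r$ if
\[
\E[A_t^*-A_t(\hat a_t)\mid\cH_t]\le r\qquad\text{for all }t.
\]
Next it runs $M/2$ fresh rollouts of $\hat a_t$, with returns $Y_\ell$, and $M/2$ fresh rollouts of $b_t$, with returns $Y'_\ell$. It computes
\begin{equation}\label{eq:update}
F_t=\prod_{\ell=1}^{M/2}\big(1+\varepsilon(2Y_\ell-1)\big)\big(1-\varepsilon(2Y'_\ell-1)\big),
\qquad W_t=W_t^-(1-q+qF_t).
\end{equation}
It then plays $\hat a_t$ with probability
\begin{equation}\label{eq:accept}
p_t=\min\{1,W_t\}\,\frac{qF_t}{1-q+qF_t},
\end{equation}
and otherwise plays $b_t$. On steps without search we set $\hat a_t=b_t$ and $F_t=1$.

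For $k=T$ the rule is simply to multiply the wealth by $F_t$ and accept with probability $\min\{1,W_t\}$. The wealth is updated whether or not the proposal is accepted. It is also updated \emph{before} the decision, so a large advantage can be taken on the turn where it appears.

\subsection{Multi-Agent and Retrospective Audited Search}

The wealth depends on the holder's private observations, so the next holder does not know it. Giving each agent its own account would make each of them pay for starting out poor. We instead set
\begin{equation}\label{eq:handover}
\ln W_t^-=\begin{cases}\ln W_{t-1}&\text{if }t=1\text{ or }j_t=j_{t-1},\\[2pt]
\E[\ln W_{t-1}\mid\cC_t]&\text{otherwise.}\end{cases}
\end{equation}
In both cases $W_t^-$ is determined by $\cH_t$. The acceptance coin is drawn from $\omega_t$, so the holder's action is a function of its AOH and the seeds, and range-search can reproduce it as usual.

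The handover needs no extra rollouts. In both the multi-agent and the retrospective variant, the holder changes only after range-search has been completed for all earlier searches. If range-search stores the wealth with each AOH, then every agent knows $W_{t-1}$ for each possible AOH of the outgoing holder. The conditional expectation in \eqref{eq:handover} is the average of their logarithms under the public belief.

\subsection{Soundness and Improvement Bound for Audited Search}

Both theorems below hold for single-agent, multi-agent and retrospective search.

\begin{theorem}\label{thm:main}
Consider a Dec-POMDP with any number of agents, $K$ actions, length at most $T$ and return range $\Delta$, and let $\pi_b$ be any deterministic blueprint. For every $N\ge1$ there is a search policy $\pi_s$, using at most $N$ rollouts per step, such that
\[
\gain\ \ge\ \max\Big\{-\Delta\,e^{-TK^2/4}N^{-1/2},\ \ G-2T\Delta KN^{-1/2}\Big\}.
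\]
For $N\ge4K^2$ one can take audited search with $k=T$, $M=2\lceil N/4\rceil$, $\varepsilon=K/\sqrt N$, and the empirically best action as the proposal. For smaller $N$ the blueprint itself suffices.
\end{theorem}

This is one point on a general trade-off.

\begin{theorem}\label{thm:general}
Let $\pi_s$ be audited search with parameters $M,\varepsilon,k$ and a proposal method of regret $r$, and let
\[
\delta=\frac{W_0}{M\varepsilon}=\frac{\exp\big(Th(k/T)-kMI(\varepsilon)\big)}{M\varepsilon}.
\]
Then
\[
\gain\ge-\delta\qquad\text{and}\qquad \gain\ge G_k-k(r+\varepsilon)-\delta .
\]
If $\varepsilon\le1/2$ and $W_0\le1/2$, the term $\delta$ can be dropped from the second inequality.
\end{theorem}

The proofs are in Appendix~\ref{app:main}. The first inequality does not involve $r$, so it holds however poor the proposals are.

The improvement does not rely on slack in the constants of \eqref{eq:old2}. Take any search method with $n$ rollouts and regret $r$ as the proposal. For $T\ge2$, set $k=T$ and $\varepsilon=T^{-1/4}n^{-1/2}$, and let $M$ be the least even integer that is at least $nT^{-1/4}$. The loss is then at most $\sqrt{T/n}\,e^{-T^{1/4}/2}$, and the shortfall exceeds $Tr$ by at most this amount plus $T^{3/4}/\sqrt n$. For long games, the added rollouts are negligible next to $n$ (up to rounding), and the added shortfall is negligible next to $T/\sqrt n$.

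\section{Lower Bound Setup}

Our lower bounds use only fully observed games with one agent, who searches at every step. We therefore classify search procedures by their behavior in such games.

A \emph{rollout rule} sees its AOH and the blueprint action. Its only other access to the game is through the returns of at most $N$ rollouts per step. In particular, it does not inspect the simulator or the simulator's random numbers. It may choose the first action of each rollout adaptively, randomize, and remember everything.

A rollout rule is \emph{turn-local} if its behavior at step $t$ depends only on $t$, $b_t$, the returns obtained at step $t$, and fresh randomness. SPARTA is turn-local, with or without its deviation threshold and its pruning of rollouts. Audited search with the proposal methods used here is a rollout rule, but it is not turn-local.

Fix $T$ and $K$. We call a rule \emph{$(k,\rho,\delta)$-sound} if, for every game and blueprint,
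\[
\gain\ge-\delta\qquad\text{and}\qquad\gain\ge G_k-\rho .
\]

\section{Results}

\begin{theorem}\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $T$, $K$, $k$ and $\rho\in(0,k)$. Let $\delta_N$ be the infimum of the $\delta$ for which a $(k,\rho,\delta)$-sound rollout rule with budget $N$ exists. Let $\delta_N^{\rm loc}$ be the same infimum over turn-local rules. Then
\[
\lim_{N\to\infty}\frac1N\ln\frac1{\delta_N}=k\,I(\rho/k),\qquad
\lim_{N\to\infty}\frac1N\ln\frac1{\delta_N^{\rm loc}}=I(\rho/k).
\]
\item[(b)] Let $0<\rho\le1/20$. Every $(T,\rho,\delta)$-sound rollout rule with budget $N$ has $\delta\ge(\rho/T)\,e^{-80N\rho^2/T}$. If the rule is turn-local, then $\delta\ge(\rho/2)\,e^{-80N\rho^2/T^2}$.
\item[(c)] Let $0<\delta\le\rho\le1/20$. Up to universal constant factors, the least budget of a $(T,\rho,\delta)$-sound rule is
\[
\frac{T^2K+T\ln(\rho/\delta)}{\rho^2}\ \text{ for rollout rules},\qquad
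\frac{T^2K+T^2\ln(\rho/\delta)}{\rho^2}\ \text{ for turn-local rules}.
\]
\end{enumerate}
In (a) and (c), the optimum over rollout rules is attained by audited search.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Part (a) with $k=T$ says that audited search with $N$ rollouts per step has the error exponent of the best turn-local rule with $TN$ rollouts per step. This is so even though the decisions on different turns may be unrelated. Table~\ref{tab} compares Theorem~\ref{thm:main} with part (b).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
{\bf Rule} & {\bf Worst-case loss} & {\bf Source}\\
\midrule
SPARTA & $\le 2TK/\sqrt N$ & \citet{lerer}\\
Any turn-local rule & $\ge TK\,e^{-320K^2}/\sqrt N$ & Theorem~\ref{thm:opt}(b)\\
\midrule
Audited search & $\le e^{-TK^2/4}/\sqrt N$ & Theorem~\ref{thm:main}\\
Any rollout rule & $\ge 2K\,e^{-320TK^2}/\sqrt N$ & Theorem~\ref{thm:opt}(b)\\
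\bottomrule
\end{tabular}
\caption{Loss of rules whose shortfall is at most $\rho=2TK/\sqrt N$. The lower bounds assume $\rho\le1/20$.}
\label{tab}
\end{table}

The term $T^2K$ in part (c) is the price of competing on all $T$ turns. A strong blueprint may err on only a few turns, and then a small $k$ is appropriate. The proof of part (c) shows that, for $0<\delta\le\rho\le1/20$, audited search is $(k,\rho,\delta)$-sound with
\begin{equation}\label{eq:sparse}
N=O\!\left(\frac{k^2\big(K+\ln(eT/k)\big)+k\ln(\rho/\delta)}{\rho^2}\right)
\end{equation}
rollouts per step. This is only logarithmic in the game length, and the $k$ turns need not be known in advance.

\section{Conclusions}

We showed that one number, carried across turns and averaged at each change of searcher, turns the error term of SPARTA from linear in the game length into exponentially small in it. The budget and the improvement guarantee stay the same, and the error exponent of the method is optimal among one-ply rollout rules.

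The results have limits. Like \eqref{eq:old}, they concern expected value from the start of the game and assume exact beliefs. The quantity $G$ is measured along each rule's own play, so we do not claim that audited search scores higher than SPARTA in every game, and we report no experiments. The lower bounds do not cover deeper search or methods that inspect the simulator. Extending the audit to learned beliefs, and to teams that search without range-search, is left for future work.

\appendix

\section{Search Algorithm Listing}

\begin{algorithm}[H]
\caption{One step of audited search, used both for acting and inside range-search}
\begin{algorithmic}
\Function{AuditedSearch}{belief $B$, blueprint action $b$, wealth $W^-$, seed $\omega$}
\State $\hat a\gets\Call{Propose}{B,N-M}$
\State $F\gets1$
\For{$\ell=1,\dots,M/2$}
\State $Y\gets\Call{Rollout}{B,\hat a}$
\State $Y'\gets\Call{Rollout}{B,b}$ \Comment{Independent of $Y$}
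\State $F\gets F\cdot(1+\varepsilon(2Y-1))(1-\varepsilon(2Y'-1))$
\EndFor
\State $W\gets W^-(1-q+qF)$
\State $a\gets\hat a$ with probability $\min\{1,W\}\,qF/(1-q+qF)$, and $a\gets b$ otherwise
\State \Return $(a,W)$ \Comment{$W$ is stored with the AOH and passed on by \eqref{eq:handover}}
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Proof of Main Theorem}\label{app:main}

Let $a_t$ be the action that the holder plays. We write
\[
\mu_t=A_t(\hat a_t),\qquad\lambda=M\varepsilon,\qquad u=\tfrac12\ln\tfrac{1+\varepsilon}{1-\varepsilon},\qquad c=-\tfrac12\ln(1-\varepsilon^2).
\]
Then $c\ge0$, $I(\varepsilon)=u\varepsilon-c$, and $\varepsilon\le u\le\varepsilon/(1-\varepsilon^2)$. Let $\E_t$ denote expectation given $\cH_t$ and $\hat a_t$. Under $\E_t$, both $\mu_t$ and $W_t^-$ are constants. All wealths lie between two positive constants, so every expectation below is finite.

The first lemma is the performance difference identity \citep{kakade} in our setting.

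\begin{lemma}\label{lem:pd}
For any search procedure in our model, $\gain=\sum_{t=1}^T\E[A_t(a_t)]$.
\end{lemma}
\begin{proof}
Let $V(\tau_t)=Q(\tau_t,b_t)$ be the blueprint value of $\tau_t$, and let $V(\tau_{T+1})$ be the realized total return. Then $\E V(\tau_1)=V_{\pi_b}$, $\E V(\tau_{T+1})=V_{\pi_s}$, and $\E V(\tau_{t+1})=\E Q(\tau_t,a_t)$. Hence
\[
\gain=\sum_t\E\big[Q(\tau_t,a_t)-Q(\tau_t,b_t)\big].
\]
Steps without search contribute zero. The action $a_t$ is a function of $(\cH_t,\omega_t)$, and $\omega_t$ is independent of $(\tau_t,\cH_t)$. Conditioning the $t$-th term on $(\cH_t,\omega_t)$ therefore gives $Q_t(a_t)-Q_t(b_t)=A_t(a_t)$.
\end{proof}

\begin{lemma}\label{lem:bet}
$\E_tF_t\le e^{\lambda\mu_t}$ and $\E_t\ln F_t\ge M(u\mu_t-c)$.
\end{lemma}
\begin{proof}
On a step without search, $F_t=1$ and $\mu_t=0$, so both claims hold. Otherwise $F_t=\prod_{i=1}^M(1+\varepsilon Z_i)$, where the $Z_i$ are the variables $2Y_\ell-1$ and $1-2Y'_\ell$. Under $\E_t$ they are independent and lie in $[-1,1]$, and $\sum_i\E_tZ_i=M\mu_t$. Thus $\E_tF_t=\prod_i(1+\varepsilon\E_tZ_i)\le e^{\lambda\mu_t}$. The concave function $\ln(1+\varepsilon z)$ lies above its chord on $[-1,1]$, and this chord is $uz-c$. Summing over $i$ gives the second claim.
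\end{proof}

We measure wealth by the potential
\[
\varphi(w)=\begin{cases}w&0<w\le1,\\ 1+\ln w&w>1.\end{cases}
\]
It is increasing and concave, and $\max\{0,1+\ln w\}\le\varphi(w)\le w$. On the logarithmic scale it is convex, because $\psi(s)=\varphi(e^s)$ has the nondecreasing derivative $\min\{1,e^s\}$. The next lemma uses both properties. Its convexity step is a smooth form of the be-the-leader inequality \citep{kalai}.

\begin{lemma}\label{lem:step}
$\lambda\,\E_t[A_t(a_t)]\ge\E_t[\varphi(W_t)]-\varphi(W_t^-)$.
\end{lemma}
\begin{proof}
Define
\[
f(x)=\varphi\big(W_t^-(1-q+qe^x)\big)=\psi\big(\ln W_t^-+\ln(1-q+qe^x)\big).
\]
This is an increasing convex function of a convex function, so $f$ is convex. By \eqref{eq:update} and \eqref{eq:accept}, $f(\ln F_t)=\varphi(W_t)$ and $f'(\ln F_t)=p_t$. The tangent inequality at $\ln F_t$ gives, for either sign of $\mu_t$,
\[
\lambda\mu_tp_t\ \ge\ f(\ln F_t)-f(\ln F_t-\lambda\mu_t)\ =\ \varphi(W_t)-\varphi\big(W_t^-(1-q+qF_te^{-\lambda\mu_t})\big).
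\]
Since $\varphi$ is concave and increasing, Jensen's inequality and Lemma~\ref{lem:bet} give
\[
\E_t\,\varphi\big(W_t^-(1-q+qF_te^{-\lambda\mu_t})\big)\le\varphi\big(W_t^-(1-q+qe^{-\lambda\mu_t}\E_tF_t)\big)\le\varphi(W_t^-).
\]
Finally, $\E_t[A_t(a_t)]=\E_t[\mu_tp_t]$ because $A_t(b_t)=0$.
\end{proof}

\begin{lemma}\label{lem:hand}
$\E\ln W_t^-=\E\ln W_{t-1}$ and $\E\varphi(W_t^-)\le\E\varphi(W_{t-1})$.
\end{lemma}
\begin{proof}
Condition on $\cC_t$, which determines the case in \eqref{eq:handover}. In the first case $W_t^-=W_{t-1}$. In the second, the conditional mean of the logarithm is preserved by definition, and convexity of $\psi$ gives
\[
\varphi(W_t^-)=\psi\big(\E[\ln W_{t-1}\mid\cC_t]\big)\le\E[\varphi(W_{t-1})\mid\cC_t].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:growth}
$\E\ln W_T\ge Mu\big(G_k-k(r+\varepsilon)\big)$.
\end{lemma}
\begin{proof}
Let $S$ be the set of the $k$ times with the largest $A_t^*$, with ties broken by index, and let $x_t=\Pr(t\in S\mid\cH_t)$. Since $A_t^*$ is determined by $\cH_t$,
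\[
\sum_t\E x_t=k,\qquad\sum_t\E[x_tA_t^*]=G_k.
\]
The number $1-q+qF_t$ is at least $qF_t$ and at least $1-q$. Therefore
\[
\ln(1-q+qF_t)\ge x_t(\ln q+\ln F_t)+(1-x_t)\ln(1-q).
\]
If $q=1$, then $x_t=1$ and the last term is omitted. Because $x_t\ge0$ is determined by $\cH_t$, Lemma~\ref{lem:bet} and the definition of $r$ give
\[
\E[x_t\ln F_t]\ge M\,\E[x_t(u\mu_t-c)]\ge M\,\E\big[x_t\big(u(A_t^*-r)-c\big)\big].
\]
Now sum over $t$, using Lemma~\ref{lem:hand} and $k\ln q+(T-k)\ln(1-q)=-Th(q)$:
\[
\E\ln W_T\ge\ln W_0-Th(q)+M\big(uG_k-ukr-kc\big).
\]
The claim follows from $\ln W_0=Th(q)-kM(u\varepsilon-c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemmas~\ref{lem:pd}, \ref{lem:step} and~\ref{lem:hand},
\[
\lambda(\gain)\ge\sum_{t=1}^T\big(\E\varphi(W_t)-\E\varphi(W_{t-1})\big)\ge\E\varphi(W_T)-W_0.
\]
Since $\varphi\ge0$, this proves the first inequality. Since $\varphi(w)\ge\max\{0,1+\ln w\}$ and $0<\varepsilon/u\le1$, we also have $\varphi(w)\ge(\varepsilon/u)(1+\ln w)$. With Lemma~\ref{lem:growth} this yields
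\[
\lambda(\gain)\ge\lambda\big(G_k-k(r+\varepsilon)\big)+\varepsilon/u-W_0,
\]
which proves the second inequality. If $\varepsilon\le1/2$ and $W_0\le1/2$, then $\varepsilon/u\ge1-\varepsilon^2\ge W_0$, so the last two terms can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\Delta=1$. If $N<4K^2$, then $G\le T<2TK/\sqrt N$, and the blueprint satisfies the claim.

Let $N\ge4K^2$, so that $\varepsilon\le1/2$. We have $N/2\le M\le N/2+2$. Each action receives $n=\lfloor(N-M)/K\rfloor$ proposal rollouts, and
\[
n\ge\frac{N/2-2-K}{K}\ge\frac{N}{4K}
\]
because $N/4\ge K^2\ge K+2$.

Given $\cH_t$, let $e(a)$ be the empirical mean of action $a$ minus $Q_t(a)$, and let $a^*$ be a best action. Then $A_t^*-\mu_t\le\max_ae(a)-e(a^*)$, and $e(a^*)$ has mean zero. Hoeffding's lemma gives $\E\exp(s\,e(a))\le\exp(s^2/(8n))$. By Jensen's inequality, $\E\max_ae(a)\le(\ln K)/s+s/(8n)$ for all $s>0$. Optimizing $s$ shows that the proposal has regret
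\begin{equation}\label{eq:r}
r=\sqrt{\ln K/(2n)}.
\end{equation}
Here $r\le\sqrt{2K\ln K/N}\le K/\sqrt N$, so $T(r+\varepsilon)\le2TK/\sqrt N$. Also $W_0\le e^{-TM\varepsilon^2/2}\le e^{-TK^2/4}\le1/2$ and $M\varepsilon\ge K\sqrt N/2\ge\sqrt N$. Theorem~\ref{thm:general} with $k=T$ gives both bounds.
\end{proof}

\section{Proof of Optimality}\label{app:opt}

This section proves Theorem~\ref{thm:opt}.

\subsection{Upper Bounds}

We first need a good turn-local rule. Run audited search with $q=1$, but reset $W_t^-=e^{-MI(\varepsilon)}$ at every step. Lemma~\ref{lem:bet} gives $\E[\ln W_t\mid\cH_t]\ge Mu(A_t^*-r-\varepsilon)$. By Lemma~\ref{lem:step}, the bound $\varphi(w)\ge\max\{0,\ln w\}$, and $u\ge\varepsilon$,
\[
\E[A_t(a_t)\mid\cH_t]\ge\max\{0,A_t^*-r-\varepsilon\}-e^{-MI(\varepsilon)}/\lambda .
\]
Summing over $t$ gives
\begin{equation}\label{eq:local}
\gain\ge\max\{0,G_k-k(r+\varepsilon)\}-Te^{-MI(\varepsilon)}/(M\varepsilon).
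\end{equation}

\paragraph{Part (a).} Fix $0<\varepsilon<\rho/k$. Give each action $\lfloor\sqrt N\rfloor$ proposal rollouts, and let $M$ be the largest even number that fits in the remaining budget. Then $M/N\to1$, and $r\to0$ by \eqref{eq:r}. The error $\delta$ of Theorem~\ref{thm:general} is $\exp(-NkI(\varepsilon)+o(N))$, and $k(r+\varepsilon)+\delta\le\rho$ for large $N$. Letting $\varepsilon\uparrow\rho/k$ gives $\liminf N^{-1}\ln(1/\delta_N)\ge kI(\rho/k)$. The same argument with \eqref{eq:local} gives $\liminf N^{-1}\ln(1/\delta_N^{\rm loc})\ge I(\rho/k)$.

\paragraph{Part (c) and equation \eqref{eq:sparse}.} We use the following result of \citet{audibert}: on any $K$-armed stochastic bandit with rewards in $[0,1]$, the expected total reward of the MOSS algorithm over $n\ge K$ rounds is within $49\sqrt{Kn}$ of $n$ times the best mean. Proposing the arm pulled in a uniformly random round therefore has regret $49\sqrt{K/n}$.

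Set $\varepsilon=\rho/(3k)$ and $n=\lceil49^2K/\varepsilon^2\rceil$, so that $r\le\varepsilon$. Let $M$ be the least even integer with
\[
M\varepsilon^2\ge2\ln(eT/k)+(2/k)\ln(\rho/\delta).
\]
Since $Th(k/T)\le k\ln(eT/k)$, we have $W_0\le\delta/\rho$. Since $M\varepsilon^2\ge1$, the error in Theorem~\ref{thm:general} is at most $\varepsilon\delta/\rho\le\delta/3$. As $k(r+\varepsilon)+\delta/3\le\rho$, the rule is $(k,\rho,\delta)$-sound. Its budget $n+M$ is \eqref{eq:sparse}, and $k=T$ gives the first upper bound in (c).

For the second, use \eqref{eq:local} with $k=T$, the same $\varepsilon$ and $n$, and the least even $M$ with $M\varepsilon^2\ge1+2\ln(\rho/\delta)$. The error is at most $T\varepsilon\delta/\rho=\delta/3$.

\subsection{Lower Bounds on the Loss}

For a length $L\le T$ and $z\in(-1,1)\setminus\{0\}$, define a one-agent game $\Gamma_L(z)$. While the game is running, its state is the current time. The blueprint always plays action $1$, which just advances time. Any other action is a \emph{deviation}. With probability $2|z|/(1+|z|)$ a deviation ends the game, paying $1$ if $z>0$ and $0$ if $z<0$. Otherwise it advances time. If the game is still running after step $L$, it pays $1$ with probability $(1-z)/2$ and $0$ otherwise.

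At any running state, a rollout of action $1$ is Bernoulli with mean $(1-z)/2$, and a rollout of a deviation is Bernoulli with mean $(1+z)/2$. Every deviation thus has advantage $z$. For $x,y\in(0,1)$, Lemma~\ref{lem:pd} gives
\begin{align}
\text{shortfall in }\Gamma_L(x)&=x\,\E[\text{number of running steps without a deviation}],\label{eq:short}\\
\text{loss in }\Gamma_L(-y)&=y\,\E[\text{number of deviations}].\label{eq:loss}
\end{align}

We can generate all rollouts from $LN$ independent bits of mean $(1+z)/2$, with $N$ bits for each step. A rollout of a deviation returns the next bit, and a rollout of action $1$ returns its complement. Let $P_z$ be the joint law of these bits and the rule's own randomness.

Until the first deviation, the AOH at each decision is the same for all $z$. Hence the event $D$ that the rule ever deviates is one fixed event in this probability space. For a turn-local rule, $D=\bigcup_tD_t$, where $D_t$ is the event that it would deviate at step $t$ if the game were running. The event $D_t$ depends only on the $N$ bits and the fresh randomness of step $t$.

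\paragraph{Part (a).} Take $L=k$, so that $G_k=G$. Fix $x\in(\rho/k,1)$ and $y\in(0,1)$. For a $(k,\rho,\delta)$-sound rule, \eqref{eq:short} gives $\rho\ge kx(1-P_x(D))$. Together with \eqref{eq:loss},
\[
P_x(D)\ge\gamma:=1-\rho/(kx)>0,\qquad\delta\ge yP_{-y}(D).
\]
We now argue as in the converse of Stein's lemma. Under $P_x$, the log-likelihood ratio $\Lambda=\ln(dP_x/dP_{-y})$ is a sum of $kN$ bounded i.i.d.\ terms. Their mean $\kappa$ is the relative entropy of a coin with bias $(1+x)/2$ from one with bias $(1-y)/2$. For any $\eta>0$,
\[
P_{-y}(D)\ge e^{-kN(\kappa+\eta)}\Big(\gamma-P_x\big(\Lambda>kN(\kappa+\eta)\big)\Big).
\]
The last probability does not depend on the rule and tends to zero by the law of large numbers. So $\limsup N^{-1}\ln(1/\delta_N)\le k(\kappa+\eta)$. Letting $\eta\downarrow0$, $y\downarrow0$ and $x\downarrow\rho/k$ gives the bound $kI(\rho/k)$.

For a turn-local rule, some $t$ has $P_x(D_t)\ge\gamma/k$, and $\delta\ge yP_{-y}(D_t)$. The same argument applied to the $N$ bits of step $t$ gives the bound $I(\rho/k)$. This completes part (a).

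\paragraph{Part (b).} Take $L=T$ and $x=y=4\rho/T\le1/5$. For one bit, the second moment of $dP_x/dP_{-x}$ under $P_{-x}$ is $1+4x^2/(1-x^2)\le e^{5x^2}$. By the Cauchy--Schwarz inequality, any event $B$ determined by $m$ given bits and the rule's randomness satisfies
\begin{equation}\label{eq:cs}
P_{-x}(B)\ge P_x(B)^2e^{-5mx^2}.
\end{equation}
As above, $P_x(D)\ge1-\rho/(Tx)=3/4$. Hence
\[
\delta\ge\tfrac9{16}\,x\,e^{-5TNx^2}\ge(\rho/T)\,e^{-80N\rho^2/T}.
\]

Now let the rule be turn-local. In both games, the probability of still running at step $t$ is at least $1-2Tx\ge1/2$, and this event is independent of $D_t$. So \eqref{eq:short} gives $\rho\ge(x/2)\sum_t(1-P_x(D_t))$, that is, $\sum_tP_x(D_t)\ge T/2$. It follows that $\sum_tP_x(D_t)^2\ge T/4$. By \eqref{eq:loss} and \eqref{eq:cs},
\[
\delta\ge\frac x2\sum_tP_{-x}(D_t)\ge\frac{xT}{8}e^{-5Nx^2}=\frac\rho2\,e^{-80N\rho^2/T^2}.
\]

\subsection{Lower Bound on the Budget}

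It remains to prove the lower bounds in (c). We first show that a shortfall of at most $\rho\le1/20$ in all games requires
\begin{equation}\label{eq:budget}
N>\frac{3KT^2}{12800\,\rho^2}.
\end{equation}
The argument places the standard bandit construction \citep{auer} at every step.

Let $x=5\rho/T$, so that $Tx\le1/4$, and draw $\theta_1,\dots,\theta_T$ independently and uniformly from $\{1,\dots,K\}$. The blueprint plays action $1$. Put $d_t(1)=0$. For $a\ne1$, put $d_t(a)=x$ if $a=\theta_t$ and $d_t(a)=-x$ otherwise. The state is the list of past actions, and the only reward is a final Bernoulli variable with mean $\frac12+\sum_td_t(a_t)\in[\frac14,\frac34]$. Then $A_t=d_t$. The best action at step $t$ is $\theta_t$, and every other action is worse by at least $x$.

Rollouts before step $t$ use action $1$ at step $t$, so they reveal nothing about $\theta_t$. Condition on $\theta_1,\dots,\theta_{t-1}$ and on everything seen before step $t$. Let $P^a$ be the law of the rollouts and the decision at step $t$ when $\theta_t=a$. Let $n_a$ be the expected number of rollouts of $a$ at this step under $P^1$.

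For $a\ne1$, the cases $\theta_t=1$ and $\theta_t=a$ differ only in the mean of action $a$, and they differ there by $2x$. The relative entropy of a coin with bias $p$ from one with bias $p'$ is at most $(p-p')^2/(p'(1-p'))$. The chain rule therefore gives $\mathrm{KL}(P^1\|P^a)\le\frac{64}3x^2n_a$. By Pinsker's inequality, concavity of the square root, and $\sum_an_a\le N$,
\[
\frac1K\sum_aP^a(a_t=a)\le\frac1K+\sqrt{\frac{32x^2N}{3K}}.
\]
If $N\le3K/(512x^2)$, the right side is at most $3/4$. The shortfall averaged over $\theta$ is then at least $Tx/4>\rho$, so it exceeds $\rho$ for some fixed $\theta$. This proves \eqref{eq:budget}.

Finally, part (b) gives
\[
\frac{T\ln(\rho/\delta)}{\rho^2}\le80N+\frac{T\ln T}{\rho^2}
\]
for every $(T,\rho,\delta)$-sound rollout rule, and
\[
\frac{T^2\ln(\rho/\delta)}{\rho^2}\le80N+\frac{T^2\ln2}{\rho^2}
\]
for every turn-local one. By \eqref{eq:budget}, both right sides are $O(N)$, and so is $T^2K/\rho^2$. This gives the two lower bounds in (c) and completes the proof of Theorem~\ref{thm:opt}. \qed

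\end{document}
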